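# Exact Unlearning of Random Deletion Streams with poly(d, log n) Retrains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a learner must retrain while its training set is deleted one sample at a time. We introduce AUNT (Amortized Unlearning via Noisy Trajectories), an algorithm for convex Lipschitz losses on a $d$-dimensional ball. For every non-adaptive deletion order, each released model has exactly the distribution of the same randomized learner run from scratch on the retained samples. Its expected excess training loss is at most $\varepsilon$ times the two-fold cross-validation gap of those samples, plus an arbitrarily small additive term. If the order is uniformly random, deleting the entire dataset triggers only $\tilde O(d^2/\varepsilon^2)$ retrains in expectation. This holds on every dataset, without smoothness or strong convexity. The number of samples $n$, the Lipschitz constant, the radius and the additive term enter only through logarithms. AUNT keeps an internal state that depends on deleted samples. We prove that, in the gradient oracle model at this accuracy, giving up either that state or the uniform order forces $\tilde\Omega(\sqrt n)$ evaluations per deletion or $\tilde\Omega(n^{3/2})$ evaluations in training.

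## 1 Introduction

A deployed model may receive deletion requests for as long as it is in use. Machine unlearning (Cao & Yang, 2015; Ginart et al., 2019) aims to serve each request with a model that could have been trained without the deleted sample, at much less than the cost of training it.

Many certified algorithms try a cheap update and retrain when it cannot be justified. Their running time is governed by how often this happens. The recent UNCLE algorithm (Anonymous, 2026) lowers this rate for logistic regression. It certifies a Newton step by local estimates and draws its noise from a geometry determined by the retained data. Its authors judge the loss in accuracy against the effect of discarding half of the data. They measure retrain rates on random requests and leave an asymptotic analysis open. Their evaluation suggests a question about all unlearning algorithms:

> *How many retrains does a stream of random deletions require, if we give up only a small fraction of what losing half of the data would cost?*

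The known exact methods for general convex losses couple each model to the previous one (Ullah et al., 2021; Ullah & Arora, 2023). For smooth losses at the optimal statistical rate, they spend $\tilde O(\sqrt{nd})$ gradient evaluations per deletion. Over a linear number of deletions, this amounts to about $\sqrt{nd}$ retrains.

We show that $\mathrm{poly}(d,\log n)$ retrains suffice for the whole stream, on every dataset.

### 1.1 Formal Definition

Let $K\subset\mathbb R^d$ be the ball of radius $B$. For each sample $z$, the loss $\ell(\cdot,z)$ is convex and $G$-Lipschitz on a neighborhood of $K$. Any regularizer is included in $\ell$. An *evaluation* returns $\ell(\theta,z)$ and a fixed subgradient $g(\theta,z)$, for one sample and one $\theta\in K$. We assume exact real arithmetic and exact Gaussian sampling.

The dataset $S$ has $n\ge2$ samples. After $t<n$ deletions, the retained set is $R_t$, of size $n_t=n-t$. Deletion orders are always *non-adaptive*: they may depend on $S$, but not on the algorithm's coins.

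**Definition 1 (Exact unlearning of a stream).** *An algorithm exactly unlearns a randomized learner $\mathcal A$ if, for every dataset, every order and every $t$, the model $\hat\theta_t$ released at time $t$ has the law of $\mathcal A(R_t)$.*

This is certified unlearning with both privacy parameters equal to zero. As in Anonymous (2026) and in the secret-state model of Neel et al. (2021), it constrains the released model and not the algorithm's memory.

Write $L_A(\theta)=\sum_{z\in A}\ell(\theta,z)$, and fix a minimizer $\theta_A$ of $L_A$ over $K$. Define

$$
\mathcal E_R(\theta)=\frac{L_R(\theta)-L_R(\theta_R)}{|R|},\qquad
\Gamma(R)=\frac{2\,\mathbb E_A\big[L_{R\setminus A}(\theta_A)\big]-L_R(\theta_R)}{|R|},
$$

where $A$ contains each sample of $R$ independently with probability $1/2$. The first quantity is the excess training loss. The second is the *cross-validation gap*: the average increase in a sample's loss when the half containing it is withheld from training. It is an in-sample counterpart of the half-data threshold used to evaluate UNCLE.

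### 1.2 Our Contributions

Throughout, $\tilde O$ hides factors polylogarithmic in $n$, $d$ and $GB/\omega$, where $\omega$ is the additive error below.

**Theorem 1.1 (Convex losses).** *Fix $\varepsilon\in(0,1]$ and $\omega\in(0,GB]$. On every dataset, AUNT has the following properties.*

1. *It is an exact unlearning algorithm in the sense of Definition 1.*
2. *For every order and every $t$,*
$$\mathbb E\,\mathcal E_{R_t}(\hat\theta_t)\le\varepsilon\,\Gamma(R_t)+\omega .$$
3. *If the order is uniformly random, then for every $k<n$ the expected number of retrains during the first $k$ deletions is*
$$\tilde O\!\left(\frac kn\cdot\frac{d^2}{\varepsilon^2}\right).$$

*Training and each retrain take $\tilde O(d)$ passes over the data. Apart from retrains, a deletion evaluates only the deleted sample, at $\tilde O(d)$ points. In random order, the expected amortized cost is therefore $\tilde O(d^3/\varepsilon^2)$ evaluations per deletion.*

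*A second parameter setting replaces $\Gamma(R_t)$ by $GB/\sqrt{n_t}$ in part 2. It saves a factor of $d$ in both the number of retrains and the amortized cost.*

AUNT stores $\tilde O(d^3)$ numbers besides the retained data, and uses $\tilde O(\mathrm{poly}(d))$ arithmetic operations per evaluation.

For logistic regression with a penalty $\frac\lambda2\|\theta\|^2$ per sample, every minimizer has norm at most $\sqrt{2\ln 2/\lambda}$. The cost thus depends only polylogarithmically on $1/\lambda$ and on the size of the features. The condition number of the design does not appear.

**Unlearning noisy trajectories.** The unlearning part of Theorem 1.1 does not use convexity. A *query* is a function $\phi$ from samples to $\mathbb R^d$. Fix $\eta\in(0,1]$ and $\tau>0$. On a dataset $R$, we answer $\phi$ with a draw from

$$
\mathsf P(\phi,R)=\mathcal N\!\Big(\mu_R,\ \frac{\eta^2}{N^2}Q_R\Big),\qquad
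\mu_R=\frac1{|R|}\sum_{z\in R}\phi(z),\qquad
Q_R=\sum_{z\in R}\phi(z)\phi(z)^\top+N\tau I. \tag{1}
$$

Here $N$ is the unique number in $(|R|/2,|R|]$ of the form $2^{U+i}$ with $i\in\mathbb Z$, and $U$ is a uniform random number in $[0,1)$ drawn once. The matrix $Q_R$ has the form of UNCLE's masking geometry, with query values in place of features.

An *$m$-query learner* chooses each query $\phi_j$ as a function of the earlier answers $y_1,\dots,y_{j-1}$, and receives $y_j\sim\mathsf P(\phi_j,R)$. Its *trajectory* is $(y_1,\dots,y_m)$. One example is noisy full-batch gradient descent on a neural network.

**Theorem 1.2 (Any $m$-query learner).** *Suppose $p\ge1$ bounds $\sum_{z\in R}\phi(z)^\top Q_R^{-1}\phi(z)$ for all datasets and all queries of the learner. One may always take $p=d$. If $\|\phi\|\le G$, one may take $p=\max\{1,2G^2/\tau\}$.*

*Then the learner's entire trajectory can be exactly unlearned, after $O(\log n)$ initial runs. In uniformly random order, the first $k$ deletions trigger*
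$$O\!\left(\frac kn\cdot\frac{mp}{\eta^2}\,\log^6(mn)\right)$$
*retrains in expectation, where a retrain is a full or partial run of the learner. Apart from retrains, a deletion evaluates $O(m\log^2n)$ queries on the deleted sample and reads no other sample.*

**Both modeling choices are necessary.** Theorem 1.1 uses a uniform order and a memory of old trajectories. Neither can be dropped, even in two dimensions.

**Theorem 1.3 (Lower bound).** *Let $n$ be a large multiple of $4$, and let $d=2$, $B=1$, $G=n^2$. Consider a randomized algorithm that accesses the losses only through evaluations. Suppose that $\mathbb E\,\mathcal E_{R_t}(\hat\theta_t)\le\Gamma(R_t)+1/n$ for every dataset of $n$ such losses, every order and every $t$. Then there is a dataset $S$ for which the following hold, with all costs in expectation.*

1. *If requests are drawn uniformly without replacement from a certain half of $S$, then training and the first $n/4$ deletions together take $\Omega(n^{3/2}/\log n)$ evaluations.*
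2. *Suppose also that, after every deletion, the algorithm's whole memory is distributed as it would be after training on the retained set. Then either training on $S$ takes $\Omega(n^{3/2}/\log n)$ evaluations, or one uniformly random deletion takes $\Omega(\sqrt n/\log n)$ evaluations after training on some $R\subseteq S$ with $|R|\ge3n/4$.*

On the same datasets and at the same accuracy, AUNT trains with $n\cdot\mathrm{polylog}(n)$ evaluations and spends $\mathrm{polylog}(n)$ per uniformly random deletion.

We prove Theorem 1.2 in Appendix A, Theorem 1.1 in Appendix B, and Theorem 1.3 in Appendix C.

### 1.3 Related Work

Cao & Yang (2015) proposed unlearning by maintaining the sums that a learner queries. Ginart et al. (2019) studied amortized cost under random deletions, for $k$-means. In linear programming, a random deletion changes the optimum with probability at most $d/n$ (Seidel, 1991). For a sum of losses, in contrast, every deletion typically moves the optimum.

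The closest works are Ullah et al. (2021) and Ullah & Arora (2023), who unlearn noisy adaptive queries by maximal coupling. For i.i.d. data, the second setting of Theorem 1.1 attains the optimal population risk $O(GB/\sqrt{n_t})$ once $n_t\gtrsim d^2\log^2n$ (Corollary B.4). It does so without smoothness, at $\tilde O(d^2)$ evaluations per deletion. Their bound for smooth losses is $\tilde O(\sqrt{nd})$, so ours is smaller when $n\gg d^3$. Their guarantees are stronger in two ways: they cover arbitrary requests, and they cover the whole memory. Theorem 1.3 shows that, at accuracy $\Gamma$, either requirement costs a power of $n$.

Newton and descent methods (Guo et al., 2020; Neel et al., 2021; Sekhari et al., 2021) give approximate unlearning under curvature and smoothness assumptions. So do recent sequential versions (Kuang & Xia, 2026; Shang et al., 2026). Heinzler et al. (2026) also calibrate noise to the retained data, and Benarroch et al. (2026) calibrate it to the deleted sample. We know of no earlier exact method for general convex losses with near-linear training cost and $n^{o(1)}$ cost per deletion at full-sample accuracy, even in fixed dimension and random order.

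We borrow several tools:

- Noise scaled to a query's empirical variance comes from adaptive data analysis (Feldman & Steinke, 2018).
- Cutting planes with approximate mean queries appear in Feldman, Guzmán & Vempala (2017).
- Our rule for truncating a trajectory resembles a privacy filter (Rogers et al., 2016).
- Dyadic schedules are standard in continual observation (Dwork et al., 2010) and in lazy updates for interior point methods (Lee & Vempala, 2021).
- Losses supported on small caps were used in lower bounds by Feldman (2016).

## 2 Why Few Retrains Suffice

Fix one scalar query and measure its mean in standard errors. Under random deletions, the mean performs a random walk with steps of size about $1/\sqrt n$. Over $n/2$ deletions, this walk has length about $\sqrt n$ but quadratic variation $O(1)$. Coupling consecutive models pays for the length. AUNT pays for the quadratic variation, by reusing old trajectories while they remain close to the current law. Three difficulties arise.

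**Reuse can introduce bias.** Suppose we inspect a stored trajectory and discard it when it looks stale. The surviving trajectories then have an unknown law, because later queries depend on earlier answers. We therefore decide whether to keep the $j$-th answer using only the queries up to $\phi_j$. Every stored answer then has an explicit conditional law, and rejection sampling can correct it exactly.

**Partial refreshes can cascade.** Such a rule refreshes only a suffix of the trajectory. The remaining prefix may be almost stale, and may force another refresh at the next deletion. We avoid this by deriving the trajectory for time $t$ from the one for the earlier time obtained by clearing the last nonzero bit of $t$. A jump over $l$ deletions needs a refresh with probability $\tilde O(mpl/(\eta^2n))$. The jump lengths sum to $O(n\log n)$.

**The noise must be harmless on every dataset.** A cutting-plane method needs only the sign of $\langle\nabla L_R(\theta),\theta-u\rangle$, for a near-optimal point $u$. With the noise (1), a wrong sign means that the gap $L_R(\theta)-L_R(u)$ is small compared with the $\ell_2$ norm of the per-sample gaps. We bound that norm in terms of $\Gamma(R)$. Hence the method discards $u$ only after visiting a good model.

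## 3 Discussion and Limitations

**Summary.** Under random requests, exact convex unlearning at cross-validation accuracy has amortized cost polylogarithmic in the size of the dataset. The regularity of the loss enters only through logarithms.

**Future work.** We do not know the optimal dependence on $d$. It would be interesting to obtain $\tilde O(d)$ retrains at accuracy $\Gamma$, as in linear programming.

**Limitations.** Exactness holds for each release separately and for non-adaptive orders. We make no claim about the joint law of several releases. The reference learner is our randomized one, not the exact empirical minimizer. For non-convex models, Theorem 1.2 gives exactness and cost but no accuracy guarantee. Finally, the results are asymptotic and we ran no experiments. The bounds are not informative at the sizes of UNCLE's benchmarks, where $n<d^2$.

## A The AUNT Algorithm and Proof of Theorem 1.2

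Section A.1 describes the algorithm, Section A.2 proves that it is exact, and Section A.3 counts its retrains.

### A.1 The Algorithm

**Notation.** Set
$$h=\lceil\log_2n\rceil,\qquad J=\lceil4\ln n\rceil,\qquad \alpha=2\ln(mnJ),\qquad \kappa=\frac1{8\alpha h^2}.$$
These parameters depend on the original size $n$, but they will not affect the law of any release.

A *phase* is a maximal interval of times during which the scale $N$ in (1) is constant. For a query $\phi$, write $\mu_t,Q_t$ for $\mu_{R_t},Q_{R_t}$. For times $s\le t$ in one phase, define the *drift*

$$
D(\phi;s,t)=\frac{N^2}{\eta^2}\big\|Q_s^{-1/2}(\mu_t-\mu_s)\big\|^2+\operatorname{tr}\!\big(Q_s^{-1}(Q_s-Q_t)\big). \tag{2}
$$

Both terms are nonnegative, since $Q_s\succeq Q_t\succ0$.

**Snapshots.** A *snapshot* $Y^t$ is a list of $m$ *levels* $(\phi_j,y_j,b_j)$. Here $\phi_j$ is the learner's query after the answers $y_{<j}$, and $b_j\le t$ is the time at which $y_j$ was drawn.

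For each level we store the sums of $\phi_j$ and $\phi_j\phi_j^\top$ over three sets: $R_{b_j}$, $R_t$, and the current retained set. All drifts and densities used below can be computed from these sums.

AUNT maintains $J$ copies of the following structure. The copies share $U$ and otherwise use independent coins.

> **Algorithm 1: Update, for one copy at time $t$**
>
> 1. If $t>0$, subtract the deleted sample from the current sums of all stored levels.
> 2. If $t$ is the first time in its phase, discard all snapshots. Create $Y^t$ by running the learner on $R_t$, set every $b_j=t$, and stop.
> 3. Otherwise, let $t_0$ be the first time in the phase, and let $l_t$ be the largest power of two dividing $t-t_0$. The *parent* of $t$ is $t'=t-l_t$.
> 4. Using the queries of $Y^{t'}$, find the first $j^*$ with $\sum_{j\le j^*}D(\phi_j;t',t)>\kappa$. If there is none, set $j^*=m+1$.
> 5. Copy the levels $j<j^*$ from $Y^{t'}$ into $Y^t$. Generate the levels $j\ge j^*$ by continuing the learner on $R_t$, and give them $b_j=t$.
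> 6. Discard every snapshot except $Y^t$ and its ancestors.

Passing to the parent clears the last nonzero bit of $t-t_0$. So $t$ has at most $h$ ancestors. Also, the parent of $t$ is either $t-1$ or an ancestor of $t-1$, so its snapshot is available in step 4.

For a level of $Y^t$, define
$$\nu_j=\mathsf P(\phi_j,R_{b_j}),\qquad \pi_j=\mathsf P(\phi_j,R_t),\qquad \rho_j=\frac{d\pi_j}{d\nu_j}.$$
The next procedure works on temporary copies and does not alter any snapshot.

> **Algorithm 2: Release at time $t$**
>
> For each of the $J$ copies in turn, take its snapshot $Y^t$ and set $W=1$.
>
> 1. For $j=1,\dots,m$:
>    - Let $\tilde W=W\rho_j(y_j)$ if this is at most $2$, and $\tilde W=0$ otherwise.
>    - Draw a fresh $y'\sim\pi_j$.
>    - If $W\rho_j(y')\le2$, set $W\leftarrow\tilde W$.
>    - Otherwise declare an *overflow*. Replace $y_j$ by $y'$ with probability $W/(W+\tilde W)$. Then set $W\leftarrow W+\tilde W$, drop all levels after $j$, and leave the loop.
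> 2. With probability $W/4$, *accept*: regenerate any dropped levels by continuing the learner on $R_t$, and return the trajectory.
>
> If no copy accepts, run the learner on $R_t$ and return its trajectory.

Without an overflow $W\le2$, and after one $W\le4$. So $W/4$ is a valid probability.

### A.2 Exactness

In this section, fix the dataset, the order and $U$.

Consider one copy. Take independent standard Gaussian vectors $\xi_{s,j}$, one for each time $s$ and level $j$. When Algorithm 1 generates level $j$ at time $s$, let it use the answer $\mu_s+\frac\eta NQ_s^{1/2}\xi_{s,j}$. Define
$$\mathcal F_j=\sigma(\xi_{s,i}:\ i\le j,\ \text{all }s).$$
This filtration runs over levels, not over time.

**Lemma A.1 (Stored answers have known laws).** *In every snapshot $Y^t$, the query $\phi_j$ and the time $b_j$ are $\mathcal F_{j-1}$-measurable, and $y_j$ is $\mathcal F_j$-measurable. Given $\mathcal F_{j-1}$, the answer $y_j$ has law $\nu_j$.*

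*Proof.* We prove the measurability claims by induction on $t$ and, for each $t$, on $j$. They are clear at the first time in a phase.

At any other time, $\phi_j$ is a function of $y_{<j}$, so it is $\mathcal F_{j-1}$-measurable. Level $j$ is regenerated exactly when the first $j$ queries of the parent have total drift above $\kappa$. By induction, this event lies in $\mathcal F_{j-1}$. On this event $b_j=t$, and otherwise $b_j$ is inherited. So $b_j$ is $\mathcal F_{j-1}$-measurable.

A level is copied only together with all earlier levels, so its query has not changed since time $b_j$. Hence
$$y_j=\mu_{b_j}+\tfrac\eta NQ_{b_j}^{1/2}\xi_{b_j,j},$$
with $\mu$ and $Q$ computed for $\phi_j$. This is $\mathcal F_j$-measurable. The vectors $(\xi_{s,j})_s$ are independent of $\mathcal F_{j-1}$, which determines $b_j$. So $\xi_{b_j,j}$ is standard Gaussian given $\mathcal F_{j-1}$. ∎

**Lemma A.2 (Release is exact).** *The output of Algorithm 2 has the law of the learner's trajectory on $R_t$.*

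*Proof.* Let $f$ be a bounded measurable function of the trajectory. Let $V_j(y_{\le j})$ be the expectation of $f$ when the learner is continued on $R_t$ from the prefix $y_{\le j}$. Thus $V_0$ is the expectation of $f$ under a fresh run.

For one copy, let $X_j$ be the value of $W\cdot V_j(y_{\le j})$ after step $j$ of the loop. After an overflow, keep $X_j$ constant. Then $X_0=V_0$.

Condition on $\mathcal F_{j-1}$ and on the coins used in the first $j-1$ steps, and suppose there has been no overflow. Put $O=\{y:W\rho_j(y)>2\}$ and $V(y)=V_j(y_{<j},y)$. Averaging over the replacement coin, $X_j$ becomes
$$\tilde W\,V(y_j)+W\,\mathbf 1\{y'\in O\}\,V(y').$$
By Lemma A.1, the conditional expectation of this is
$$W\int_{O^c}V\rho_j\,d\nu_j+W\int_OV\,d\pi_j=W\int V\,d\pi_j=X_{j-1}.$$
Hence $\mathbb EX_m=V_0$, and therefore
$$\mathbb E\big[\mathbf 1\{\text{accept}\}\,f(\text{output})\big]=V_0/4 .$$

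Taking $f=1$ shows that a copy accepts with probability $1/4$. So, given acceptance, its output has the required law. The copies are independent, so the first accepted output also has this law. The final fallback has it by definition. ∎

Averaging over $U$ proves the exactness claim of Theorem 1.2.

### A.3 The Number of Retrains

The next two lemmas hold for every order and every $U$.

**Lemma A.3 (Total drift).** *Every snapshot $Y^t$ satisfies $\sum_jD(\phi_j;b_j,t)\le h^2\kappa=1/(8\alpha)$.*

*Proof.* Let $t_0<t_1<\dots<t_c=t$ be the chain of ancestors ending at $t$, so $c\le h$. Each $b_j$ lies on this chain.

If $t_i>b_j$, then $Q_{b_j}^{-1}\preceq Q_{t_{i-1}}^{-1}$. Telescope both terms of (2) along the chain, and apply the triangle and Cauchy–Schwarz inequalities to the first. This gives
$$D(\phi_j;b_j,t)\le h\sum_{i:\,t_i>b_j}D(\phi_j;t_{i-1},t_i).$$

For fixed $i$, every level with $b_j<t_i$ was copied at time $t_i$. By step 4 of Algorithm 1, the drifts of those levels from $t_{i-1}$ to $t_i$ sum to at most $\kappa$. Summing over $i$ proves the lemma. ∎

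**Lemma A.4 (Release rarely retrains).** *Algorithm 2 retrains with probability at most $2/n$.*

*Proof.* Write $D_j=D(\phi_j;b_j,t)$. Use the coordinates $x=\frac N\eta Q_{b_j}^{-1/2}(y-\mu_{b_j})$. In them,
$$\nu_j=\mathcal N(0,I),\qquad\pi_j=\mathcal N(\delta,I-E),$$
where $E\succeq0$ and $\|\delta\|^2+\operatorname{tr}E=D_j\le1/8$.

We have $(I-E)^{-1}\succeq I$ and $-\frac12\ln\det(I-E)\le\operatorname{tr}E$. Therefore
$$\ln\rho_j\le\langle\delta,x-\delta\rangle+\tfrac12\|\delta\|^2+\operatorname{tr}E .$$
Under $\pi_j$, the inner product is a centered Gaussian of variance at most $\|\delta\|^2$. So for all $v\ge0$,
$$\mathbb E_{\pi_j}\rho_j^v\le\exp\!\big(\tfrac12v(v+1)\|\delta\|^2+v\operatorname{tr}E\big).$$
Since $\alpha\ge1$, both $\mathbb E_{\pi_j}\rho_j^\alpha$ and $\mathbb E_{\nu_j}\rho_j^\alpha=\mathbb E_{\pi_j}\rho_j^{\alpha-1}$ are at most $e^{\alpha^2D_j}$.

By Lemma A.1, the product over stored answers
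$$Z_j=\prod_{i\le j}\rho_i(y_i)^\alpha e^{-\alpha^2D_i}$$
is therefore a supermartingale with $Z_0=1$. Whenever the loop reaches step $j$, we have $W\le\prod_{i<j}\rho_i(y_i)$. Markov's inequality and Lemma A.3 give
$$\Pr[\text{overflow at }j]\le2^{-\alpha}\,\mathbb E\Big[Z_{j-1}\,e^{\alpha^2\sum_{i\le j}D_i}\Big]\le2^{-\alpha}e^{\alpha/8}\le e^{-\alpha/2}=\frac1{mnJ}.$$

So some copy overflows with probability at most $1/n$. All copies reject with probability $(3/4)^J\le1/n$. In every other case, Algorithm 2 reads no sample. ∎

The randomness of the order is used only in the next lemma.

**Lemma A.5 (Expected drift).** *Suppose the order is uniformly random, and fix $U$. If $t$ is not the first time in its phase, then a given copy retrains in Algorithm 1 with probability at most $2mp\,l_t/(\kappa\eta^2n_t)$.*

*Proof.* Condition on the first $t'$ deletions and on $Y^{t'}$. The queries of $Y^{t'}$ are now fixed, and $R_t$ is a uniformly random subset of $R_{t'}$ of size $n_t$. Put $r=n_{t'}$. The variance formula for sampling without replacement gives
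$$\mathbb E\big[(\mu_t-\mu_{t'})(\mu_t-\mu_{t'})^\top\big]\preceq\frac{l_t}{n_t\,r(r-1)}\sum_{z\in R_{t'}}\phi(z)\phi(z)^\top .$$

Since $N\le n_t\le r-1$, the first term of $D(\phi;t',t)$ has expectation at most $pl_t/(\eta^2n_t)$. Each sample is deleted with probability $l_t/r$, so the second term has expectation at most $pl_t/r$. Sum over the $m$ queries, use $\eta\le1$, and apply Markov's inequality. ∎

*Proof of Theorem 1.2.* Exactness was shown in Section A.2. Let
$$H_k=\sum_{t=1}^k\frac1{n_t}=O\Big(\frac kn\log n\Big).$$

A new phase starts at time $t\ge1$ with probability $\log_2(1+1/n_t)\le2/n_t$, over the choice of $U$.

Now fix $U$, and consider the first $k'$ times after the start of a phase and within it. A given power of two $l$ occurs as $l_t$ at most $k'/l$ times, so $\sum l_t\le hk'$. Within the phase, $N\le n_t<2N$. It follows that $\sum l_t/n_t\le2h\sum1/n_t$ over these times.

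By Lemmas A.4 and A.5, the expected number of retrains during the first $k$ deletions is at most
$$2JH_k+\frac{4Jh\,mp}{\kappa\eta^2}H_k+\frac{2k}n=O\!\left(\frac kn\cdot\frac{mp}{\eta^2}\log^6(mn)\right).$$

At most $J(h+1)m=O(m\log^2n)$ levels are stored between deletions. This bounds the work in step 1 of Algorithm 1. The two stated choices of $p$ follow from $Q_R\succeq\sum_z\phi(z)\phi(z)^\top$ and $Q_R\succeq N\tau I$, respectively. ∎

## B Proof of Theorem 1.1 via Noisy Cutting Planes

### B.1 The Reference Learner

Set $\beta=\omega/(8GB)$. We use the following standard fact.

**Fact B.1 (Cutting planes).** *There is a deterministic rule that, for $m=O(d\log(d/\beta))$ rounds, chooses $\theta_j\in K$ as a function of $y_1,\dots,y_{j-1}$, with the following guarantee. For all nonzero vectors $y_1,\dots,y_m$, the set*
$$\{u\in K:\ \langle y_j,u-\theta_j\rangle\le0\ \text{ for all }j\}$$
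*has volume at most $\beta^{d+1}\operatorname{vol}(K)$.*

Choosing the centroid of the current set works, since each cut keeps at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). The method of Vaidya (1996) gives the same guarantee with $\mathrm{poly}(d,\log(1/\beta))$ arithmetic operations.

> **Algorithm 3: The learner $\mathcal A(R)$**
>
> Let $\zeta=\sqrt{2\ln(m/\beta)}$ and $\eta=\varepsilon/(16\zeta)$. Use $\tau=\beta^2G^2$ in the first setting and $\tau=G^2$ in the second.
>
> 1. For $j=1,\dots,m$, choose $\theta_j$ by Fact B.1 and draw $y_j\sim\mathsf P\big(g(\theta_j,\cdot),R\big)$.
> 2. Return the first $\theta_j$ with the smallest value of $L_R(\theta_j)$.

### B.2 Accuracy

Fix $R$. Write $r=|R|$, $\mathcal E=\mathcal E_R$ and $\Gamma=\Gamma(R)$.

**Lemma B.2 (Good models have similar per-sample losses).** *We have $\Gamma\ge0$. For any $\theta,u\in K$, the vector $\Delta=(\ell(\theta,z)-\ell(u,z))_{z\in R}$ satisfies*
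$$\|\Delta\|_2\le r\,\big(4\Gamma+2\mathcal E(\theta)+2\mathcal E(u)\big).$$

*Proof.* Since $L_R(\theta_A)\ge L_R(\theta_R)$,
$$L_{R\setminus A}(\theta_A)-L_{R\setminus A}(\theta_R)\ \ge\ L_A(\theta_R)-L_A(\theta_A)\ \ge\ 0 .$$
Taking expectations over the random half $A$ gives
$$\tfrac12r\Gamma\ \ge\ \tfrac12L_R(\theta_R)-\mathbb E\,L_A(\theta_A)\ \ge\ 0. \tag{3}$$

Next,
$$L_A(\theta_A)\le\min\{L_A(\theta),L_A(u)\}=\tfrac12\big(L_A(\theta)+L_A(u)\big)-\tfrac12\Big|\sum_{z\in A}\Delta_z\Big|.$$
Write $\sum_{z\in A}\Delta_z=\frac12\big(\sum_z\Delta_z+\sum_z\sigma_z\Delta_z\big)$, with independent uniform signs $\sigma_z$. Shifting a symmetric random variable cannot decrease its mean absolute value. Khintchine's inequality gives $\mathbb E|\sum_z\sigma_z\Delta_z|\ge\|\Delta\|_2/2$. Hence
$$\mathbb E\,L_A(\theta_A)\le\tfrac14\big(L_R(\theta)+L_R(u)\big)-\tfrac18\|\Delta\|_2 .$$
Substituting into (3) proves the lemma. ∎

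**Lemma B.3.** *In the first setting, $\mathbb E\,\mathcal E(\mathcal A(R))\le\varepsilon\Gamma+\omega$. In the second, $\mathbb E\,\mathcal E(\mathcal A(R))\le\varepsilon GB/\sqrt r+\omega$.*

*Proof.* For the analysis, draw $u$ uniformly from $(1-\beta)\theta_R+\beta K$, independently of the run. Then $\mathcal E(u)\le2\beta GB$.

This set has volume $\beta^d\operatorname{vol}(K)$, and the answers are almost surely nonzero. By Fact B.1, with probability at least $1-\beta$ there is a round $j$ with
$$\langle y_j,\theta_j-u\rangle<0. \tag{4}$$

For a given round, let $a_z=\langle g(\theta_j,z),\theta_j-u\rangle$. Given $u$, $U$ and the earlier answers, the left side of (4) is Gaussian. Its mean is $\frac1r\sum_za_z$, and its standard deviation is at most
$$\tfrac\eta N\big(\|a\|_2+2B\sqrt{N\tau}\big).$$
With probability at least $1-me^{-\zeta^2/2}=1-\beta$, in no round does it fall more than $\zeta$ standard deviations below its mean.

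Suppose both events hold, and take a round satisfying (4). Since $N\le r<2N$ and $2\zeta\eta=\varepsilon/8$,
$$\sum_za_z-\frac\varepsilon8\|a\|_2\le\frac\varepsilon4B\sqrt{r\tau}.$$
The left side is nondecreasing in each $a_z$, because $\varepsilon/8\le1$. By convexity, $\Delta_z:=\ell(\theta_j,z)-\ell(u,z)\le a_z$. So we may replace $a$ by $\Delta$. Dividing by $r$ gives
$$\mathcal E(\theta_j)-\mathcal E(u)\le\frac{\varepsilon}{8r}\|\Delta\|_2+\frac\varepsilon4B\sqrt{\tau/r}. \tag{5}$$

In the first setting, insert Lemma B.2 into (5) and use $\varepsilon\le1$:
$$\tfrac34\mathcal E(\theta_j)\le\tfrac12\varepsilon\Gamma+\tfrac54\mathcal E(u)+\tfrac14\beta GB .$$
Thus $\mathcal E(\theta_j)\le\varepsilon\Gamma+4\beta GB$.

In the second setting, insert $\|\Delta\|_2\le2GB\sqrt r$ into (5). This gives $\mathcal E(\theta_j)\le\varepsilon GB/\sqrt r+2\beta GB$.

The returned model is at least as good as $\theta_j$. The two events fail with total probability at most $2\beta$, and $\mathcal E\le2GB$ always. Failure therefore adds at most $4\beta GB$ to the expectation. Since $8\beta GB=\omega$, both claims follow. ∎

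### B.3 Theorem 1.2 and Lemma B.3 Imply Theorem 1.1

Apply Theorem 1.2 to Algorithm 3. With each stored level, also maintain the current value of $L_{R_t}(\theta_j)$. The last step of Algorithm 3 can then be applied to the released trajectory without reading the data. Hence $\hat\theta_t$ has the law of $\mathcal A(R_t)$, which is part 1. Part 2 is then Lemma B.3.

We have $m=\tilde O(d)$ and $\eta^{-2}=\tilde O(\varepsilon^{-2})$. Take $p=d$ in the first setting and $p=2$ in the second. This gives the stated numbers of retrains. A retrain makes at most $m$ passes, and hence at most $mn$ evaluations. The expected amortized cost is therefore $\tilde O(m^2p/\eta^2)$, as claimed. ∎

### B.4 Population Risk

**Corollary B.4.** *Suppose the samples are i.i.d. and the order of deleted indices is independent of their values. Then the cost bounds of Theorem 1.1 hold. Let $F(\theta)=\mathbb E_z\ell(\theta,z)$, assumed finite. In the second setting,*
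$$\mathbb E\,F(\hat\theta_t)-\min_KF=O\!\left(\frac{GB}{\sqrt{n_t}}+\frac{GB\,d\log(3n_t)}{n_t}+\omega\right).$$

*Proof.* Given the multiset of samples, the deletion order is uniform by exchangeability. This gives the cost bounds.

For the risk, we follow Carmon, Livni & Yehudayoff (2024). The set $R_t$ is an i.i.d. sample of size $r=n_t$. Let $\theta^\circ$ minimize $F$ on $K$. By first-order optimality, we can choose subgradients $g^\circ(z)$ at $\theta^\circ$ whose mean $\bar g$ satisfies $\langle\bar g,\theta-\theta^\circ\rangle\ge0$ on $K$. Define
$$\psi(\theta,z)=\ell(\theta,z)-\ell(\theta^\circ,z)-\langle g^\circ(z),\theta-\theta^\circ\rangle.$$
This function takes values in $[0,4GB]$ and is $2G$-Lipschitz in $\theta$. Let $\hat\psi$ and $\hat g$ be the averages of $\psi$ and $g^\circ$ over $R_t$.

For fixed $\theta$, the multiplicative Chernoff bound gives $\mathbb E_z\psi\le2\hat\psi+8GBx/r$ with probability at least $1-e^{-x}$. Take a union bound over a $(B/r)$-net of $K$ of size at most $(3r)^d$. It shows that $\Xi=\sup_\theta(\mathbb E_z\psi-2\hat\psi)$ has expectation $O(GBd\log(3r)/r)$.

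For every $\theta\in K$,
$$F(\theta)-F(\theta^\circ)\le2\langle\bar g,\theta-\theta^\circ\rangle+2\hat\psi(\theta)+\Xi\le2\mathcal E_{R_t}(\theta)+4B\|\hat g-\bar g\|+\Xi .$$
Now use $\mathbb E\|\hat g-\bar g\|\le G/\sqrt r$ and Lemma B.3. ∎

## C Proof of Theorem 1.3

The deletions will move the optimum through $\Omega(\sqrt n)$ disjoint caps of the unit disk. Before releasing a model in a cap, the algorithm must check that no small block of samples penalizes that cap.

**The datasets.** The dataset $S$ has three kinds of samples:

- $n/2$ *moving* samples, with loss $-\langle e_1,\theta\rangle$;
- $n/4$ samples with loss $-\langle e_2,\theta\rangle$;
- $n/4$ *blank* samples, with loss $0$.

We delete $n/4$ of the moving samples in uniformly random order. When $s\in[n/4,n/2]$ of them remain, the total loss is $-\langle c_s,\theta\rangle$, where $c_s=(s,n/4)$. Note that $n/3\le\|c_s\|\le n$.

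Let $u_s=c_s/\|c_s\|$ and $\gamma=400/n$, and define the cap
$$C_s=\{\theta\in K:\langle u_s,\theta\rangle\ge1-\gamma\}.$$
It lies within distance $\sqrt{2\gamma}$ of $u_s$, while $\|u_s-u_{s'}\|=\Omega(|s-s'|/n)$. So there is a set $\mathcal I$ of $\Omega(\sqrt n)$ values of $s$ whose caps are disjoint.

Choose $\Omega(n/\log n)$ disjoint blocks of blank samples, each of size $q=\lceil2\log_2n\rceil$. For $s\in\mathcal I$ and a block $P$, form the dataset $S_{s,P}$ by giving every sample of $P$ the *marked* loss
$$n^2\max\{0,\ \langle u_s,\theta\rangle-1+\gamma\}.$$

**Lemma C.1 (The cross-validation gap is small).** *Let $R$ be the retained set when $s$ moving samples remain. Then $|R|\,\Gamma(R)\le12$ for the dataset $S$, and $|R|\,\Gamma(R)=O(1)$ for $S_{s,P}$.*

*Proof.* Write $c=c_s$ and $u=u_s$. Put $\gamma'=0$ for $S$ and $\gamma'=\gamma$ for $S_{s,P}$. For the random half $A$, let $-\langle c_A,\theta\rangle$ be the sum of its linear losses, and put $w=c-2c_A$. Then $\mathbb Ew=0$ and $\mathbb E\|w\|^2\le n$.

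Call $A$ *good* if it contains a marked sample, or if the dataset is $S$. For good $A$, the model $\theta_A$ incurs no marked loss. Otherwise, moving it slightly in the direction $-u$ would keep it in $K$ and decrease $L_A$, since $n^2>\|c_A\|$.

The point $(1-\gamma')c_A/\|c_A\|$ incurs no marked loss either. So $\langle c_A,\theta_A\rangle\ge(1-\gamma')\|c_A\|$ for good $A$, and hence
$$\|\theta_A-u\|\le\sqrt{2\gamma'}+\Big\|\frac{c_A}{\|c_A\|}-u\Big\|\le\sqrt{2\gamma'}+\frac{2\|w\|}{\|c\|}.$$
When $c_A=0$, both the inner product bound and the final distance bound hold trivially.

Since $c-c_A=c_A+w$, every good $A$ satisfies
$$L_{R\setminus A}(\theta_A)\le-(1-\gamma')\|c_A\|-\langle w,u\rangle+\sqrt{2\gamma'}\,\|w\|+\frac{2\|w\|^2}{\|c\|}.$$
For $S_{s,P}$, the set $A$ fails to be good with probability at most $n^{-2}$. In that case the left side exceeds the right by at most $O(n\log n)$.

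Now take expectations, using $\mathbb E\|c_A\|\ge\|c\|/2$ and $L_R(\theta_R)\ge-\|c\|$:
$$|R|\,\Gamma(R)\le\gamma'n+2\sqrt{2\gamma'n}+12+o(1).$$
The $o(1)$ term is absent for $S$. ∎

*Proof of part 1.* Fix $s\in\mathcal I$ and a block $P$. Let $\hat\theta$ be the model released when $s$ moving samples remain. Consider the event
$$\mathcal V=\{\langle u_s,\hat\theta\rangle\ge1-\gamma/2\}.$$

On $S$, the excess total loss is $\|c_s\|(1-\langle u_s,\hat\theta\rangle)$. By the accuracy assumption and Lemma C.1, its expectation is at most $13$. Markov's inequality gives
$$\Pr[\mathcal V]\ge1-\frac{26}{\gamma\|c_s\|}\ge\frac34 .$$

On $S_{s,P}$, the minimum total loss is at most $-(1-\gamma)\|c_s\|$. On the event $\mathcal V$, the excess total loss is therefore at least $\gamma(n^2/2-n)=\Omega(n)$. Its expectation is $O(1)$, so $\Pr[\mathcal V]\le1/4$ for large $n$.

Run the algorithm on both datasets with the same coins and the same order. The two runs agree until a sample of $P$ is evaluated at a point of $C_s$. So the run on $S$ makes such an evaluation with probability at least $1/2$.

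The blocks are disjoint, and so are the caps. Each evaluation therefore counts for at most one pair $(s,P)$. Summing over the $\Omega(n^{3/2}/\log n)$ pairs proves part 1. ∎

*Proof of part 2.* Let $M$ be the largest expected cost of one uniformly random deletion right after training on $R$, over all $R\subseteq S$ with $|R|\ge3n/4$.

Consider the stream of part 1, and condition on its first $t$ requests. By assumption, the algorithm's memory is distributed as it would be right after training on $R_t$. The next request is uniform over the remaining moving samples, which make up at least a third of $R_t$. Its expected cost is therefore at most $3M$.

By part 1, the expected training cost plus $3Mn/4$ is $\Omega(n^{3/2}/\log n)$. So either training costs $\Omega(n^{3/2}/\log n)$, or $M=\Omega(\sqrt n/\log n)$. ∎
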